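\documentclass[letterpaper, 12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cS}{\mathcal S}

\title{The Efron-Stein inequality for variables read in rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\begin{abstract}
Suppose that a real function of independent fair bits is computed in \(r\ge2\) adaptive rounds of queries, and that bit \(i\) is read with probability \(\delta_i\). We prove that the Efron--Stein inequality remains true when its \(i\)th term is multiplied by \(Cr\delta_i/L_{r-1}(1/\delta_i)\), where \(L_{r-1}\) is the \((r-1)\)-fold logarithm. Neither the order of the factor \(r\) nor the logarithm can be improved: for fixed \(r\) and \(\max_i\delta_i\to0\), the best constant in place of \(Cr\) tends to \(2\). For general independent variables with finite ranges the optimal multiplier is of order \(r\delta_i\). In both settings we also find, for small \(\max_i\delta_i\), the order of the noise needed to decorrelate every such function.
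\end{abstract}

\section{Introduction}

The Efron--Stein inequality \citep{ES,Steele} says that the variance of a function of independent variables is at most the sum of their influences. For Boolean functions, the OSSS inequality \citep{OSSS} lets us multiply each influence by the probability that an algorithm computing the function reads that variable. Together with the revealment theorem of \citet{SS}, it is a basic tool for proving sharp thresholds and noise sensitivity.

Here we determine the form these results take for real-valued functions when the algorithm has \(r\) rounds, and may read any number of variables in each. For general independent variables the OSSS inequality holds with an extra factor \(r\), which comes from Cauchy--Schwarz (Proposition~\ref{p:general}). This factor looks wasteful, but we show that it is optimal up to an absolute constant, even for increasing functions of fair bits (Proposition~\ref{p:r}).

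For fair bits there is also a gain. Each term can be divided by an iterated logarithm, with one more iteration for each round (Theorem~\ref{t:main}). For a bounded number of rounds and small reading probabilities, this is stronger than the OSSS inequality even for Boolean functions. In this regime we find the exact asymptotic constant (Proposition~\ref{p:two}).

As an application, suppose that every variable is read with probability at most \(\delta\). The Schramm--Steif theorem gives sensitivity to noise much larger than \(\sqrt\delta\). With \(r\) rounds and small \(\delta\), the correct order is \(r\delta\) for general variables and \(\delta/L_{r-1}(1/\delta)\) for fair bits (Theorem~\ref{t:noise}).

Our starting point is the note of \citet{BV}, who show that the Cauchy--Schwarz factor cannot be avoided in the Efron--Stein inequality for identically distributed pairs. In our setting every step is an independent resampling, and only the choice of coordinates is adaptive. The proof of Proposition~\ref{p:general} is that of \citet{OSSS}, taken one round at a time. The logarithmic gain comes from hypercontractivity, as in the \(L^1\)--\(L^2\) inequality of \citet{Talagrand}. Functions with small reading probabilities were studied by \citet{BSW}, and trade-offs between rounds and iterated logarithms are known in communication complexity \citep{ST}. We have not found the sharp bounds below in the literature.

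Let \(X=(X_1,\ldots,X_n)\) have independent coordinates with finite ranges. Let \(X^{(i)}\) be \(X\) with coordinate \(i\) resampled, and put
\[
I_i(f)=\tfrac12E\bigl(f(X)-f(X^{(i)})\bigr)^2 .
\]
The Efron--Stein inequality reads \(\Var f\le\sum_iI_i(f)\). In terms of the orthogonal decomposition \(f=\sum_{S\subset[n]}f_S\) we have \(I_i(f)=\sum_{S\ni i}\|f_S\|_2^2\). \emph{Fair bits} are uniform on \(\{-1,1\}\). For these, \(f_S=\hat f(S)X^S\) with \(X^S=\prod_{i\in S}X_i\).

An \emph{algorithm with \(r\) rounds} reads the variables in disjoint, possibly empty, sets \(J_1,\ldots,J_r\subset[n]\). Here \(J_j\) is \(\cF_{j-1}\)-measurable, where \(\cF_0\) is generated by a random seed independent of \(X\), and \(\cF_j\) is generated by \(\cF_{j-1}\) and \((X_i)_{i\in J_j}\). Write \(K_j=J_1\cup\dots\cup J_j\). Given \(\cF_j\), the variables outside \(K_j\) are independent and have their original laws. The algorithm \emph{computes} \(f\) if \(f(X)\) is \(\cF_r\)-measurable. We set
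\[
\delta_i=P(i\in K_r),\qquad \delta(S)=\sum_{i\in S}\delta_i,\qquad \cE(g)=\sum_{i=1}^n\delta_iI_i(g).
\]
The function \(f\) does not depend on variables with \(\delta_i=0\), so we discard them. The known result is the following.

\begin{theorem}[\citealp{OSSS}]\label{t:osss}
Suppose that an algorithm computes \(f\). If \(f\) takes values in \(\{-1,1\}\), then \(\Var f\le\cE(f)\). If \(f\) is real-valued and the algorithm never reads more than \(d\) variables, then \(\Var f\le d\,\cE(f)\).
\end{theorem}

Let \(L_0(x)=x\) and \(L_{j+1}(x)=\max(1,\log L_j(x))\), with natural logarithms. Our main result is the next theorem.

\begin{theorem}\label{t:main}
There is an absolute constant \(C\) such that every real function \(f\) of fair bits that is computed in \(r\ge2\) rounds satisfies
\begin{equation}\label{e:main}
\Var f\le Cr\sum_{i=1}^n\frac{\delta_i\,I_i(f)}{L_{r-1}(1/\delta_i)}.
\end{equation}
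If all \(\delta_i\le\delta\), then \(Cr\) can be replaced by \(2+o(1)\), where \(o(1)\to0\) as \(L_{r-1}(1/\delta)\to\infty\).

The factor \(Cr\) cannot be replaced by \(o(r)\), and for each fixed \(r\ge2\) the constant \(2\) is best possible.
\end{theorem}

We first explain the factor \(r\), which has nothing to do with the laws of the variables.

\begin{proposition}\label{p:general}
Let the \(X_i\) be independent with finite ranges, and let the real function \(f\) be computed in \(r\) rounds. Then for every real function \(g\),
\[
\Var f\le r\,\cE(f),\qquad \Cov(f,g)^2\le2r\,\cE(g)\Var f .
\]
\end{proposition}
\begin{proof}
Let \(Y\) be an independent copy of \(X\). Let \(U_j\) agree with \(Y\) on \(K_j\) and with \(X\) elsewhere, and put \(Z_j=g(U_j)\). Given \(\cF_{j-1}\), the vector \(U_{j-1}\) has the law of \(X\), and \(U_j\) is obtained from it by resampling the coordinates in \(J_j\). The Efron--Stein inequality in these coordinates gives
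\[
E[(Z_j-Z_{j-1})^2\mid\cF_{j-1}]\le2\sum_{i\in J_j}I_i(g).
\]
By Cauchy--Schwarz,
\begin{equation}\label{e:CS}
E(Z_r-Z_0)^2\le r\sum_{j=1}^rE(Z_j-Z_{j-1})^2\le2r\,\cE(g).
\end{equation}
Now \(U_0=X\), while \(U_r\) has the law of \(X\) and is independent of \(\cF_r\), hence of \(f(X)\). So for \(g=f\) the left side of \eqref{e:CS} is \(2\Var f\). For general \(g\) we have \(\Cov(f,g)=E[(f(X)-Ef)(Z_0-Z_r)]\), and we use Cauchy--Schwarz again.
\end{proof}

Take \(g\) to be the sum of the \(f_S\) with \(S\neq\emptyset\) and \(\delta(S)\le s\). Then \(\Cov(f,g)=\|g\|_2^2\) and \(\cE(g)\le s\|g\|_2^2\), so
\begin{equation}\label{e:low}
\sum_{S\ne\emptyset,\ \delta(S)\le s}\|f_S\|_2^2\le2rs\Var f .
\end{equation}

The authors of Theorem~\ref{t:osss} asked whether their factor \(d\) can be replaced by an absolute constant. The next result shows that it cannot, and that the loss in \eqref{e:CS} has the right order. Since \(L_{r-1}\ge1\), it also shows that the factor \(r\) is needed in \eqref{e:main}.

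\begin{proposition}\label{p:r}
There is an absolute constant \(A\) such that for every \(r\ge1\) some nonconstant increasing function \(f\) of fair bits is computed in \(r\) rounds with
\[
\cE(f)\le\min(1,A/r)\Var f .
\]
\end{proposition}

The idea is as follows. Perform \(m\) fair trials in order, stopping at the first failure, and let \(g\) be the length of the run of successes at the \emph{end} of the whole sequence. Then \(\cE(g)\) is of order \(m2^{-m}\). But under the law with density proportional to \(g^2\), all trials succeed with probability of order \(m^22^{-m}\). A product of many copies of \(g\) turns this gap into an example. The function has to be cut off where no copy succeeds, and we use induction to make the cutoff cheap.

\begin{proof}
We use induction on \(r\). For \(r\le A\) a single bit works. Let \(r>A\) and \(m=\lfloor r/5\rfloor\). We will choose a constant \(B\ge48\) and then \(A\). In particular, \(A\) will be so large that \(3B\le m^2\le2^m\). Constants denoted by \(C\) do not depend on \(A\), \(B\) or \(r\).

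\emph{The trials.} For \(1\le l\le m\) let \(r_l=\lceil m/l^2\rceil\) and \(\lambda_l=\min(1,A/r_l)\). Take the function given by the induction hypothesis for \(r_l\) rounds. Form the standardized sum of many independent copies, and apply the standard normal distribution function, which is \(1\)-Lipschitz. The result \(u_l\) is increasing and is computed in \(r_l\) rounds, by an algorithm for which \(\cE(u_l)\le\lambda_l\). By the central limit theorem we may assume
\[
|P(u_l>x)-(1-x)|\le\frac1{10m},\qquad 0\le x\le1 .
\]
A \emph{block} consists of \(u_1,\ldots,u_m\), on disjoint sets of bits, and of \(m\) extra bits. Let \(\psi\) be the indicator that all the extra bits equal \(1\).

\emph{The function.} For integers \(t\ge0\) let \(w_t=1/(10(t+1)^2)\). Let \(\rho_t\) be \(0\) below \(\frac12-w_t\), be \(1\) above \(\frac12\), and be linear in between. Put
\[
g=\sum_{j=1}^m\prod_{l=j}^m\rho_{l-j}(u_l),\qquad
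\tau=\prod_{l=1}^m\rho_l(u_l-w_l),\qquad \tilde g=g(1-\tau).
\]
If \(\tau>0\), then all \(u_l>\frac12\) and \(g=m\). So \(\tilde g=g-m\tau\).

We have \(E\rho_t(u_l)^2\le\frac12+w_t+\frac1{10m}\) and \(\sum_tw_t<\frac16\). Hence any \(d\) factors from one of the products above have a product with second moment at most \(2\cdot2^{-d}\). The triangle inequality gives \(Eg^2\le12\), and the term \(j=m\) gives \(Eg^2\ge\frac13\). Also
\[
E\tau\ge\prod_{l=1}^m\Bigl(\frac12-w_l-\frac1{10m}\Bigr)\ge2^{-m-1}.
\]
Since \(Eg^2-E\tilde g^2=m^2E(2\tau-\tau^2)\ge m^2E\tau\), we get
\begin{equation}\label{e:theta}
\theta:=E\tilde g^2/Eg^2\le1-m^22^{-m}/24 .
\end{equation}
Take \(N=\lceil B2^m/m^2\rceil+1\) independent blocks, indexed by \(a\). Then \(N\le3B2^m/m^2\le2^m\), and \(\theta^{N-1}\le e^{-B/24}\) by \eqref{e:theta}. Define
\[
f=\Bigl(\prod_a\psi_ag_a\Bigr)\Bigl(1-\prod_a(1-\tau_a)\Bigr)=\prod_a\psi_ag_a-\prod_a\psi_a\tilde g_a .
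\]
The first expression shows that \(f\) is increasing.

\emph{The algorithm.} In all blocks in parallel, compute \(u_1,u_2,\ldots\) in order, and abandon the block at the first \(u_l\le\frac12\). If there is none, read the extra bits, and raise an alarm if \(\psi=1\). If there is no alarm, then every block has \(\tau_a=0\) or \(\psi_a=0\), so \(f=0\). If there is an alarm, compute all remaining \(u_l\) in all blocks in parallel, and read all remaining extra bits. This takes at most \(\sum_lr_l+1+m\le5m\le r\) rounds.

Before any alarm, a given \(u_l\) is computed with probability at most \(4\cdot2^{-l}\), and a given extra bit is read with probability at most \(2\cdot2^{-m}\). An alarm has probability at most \(2N4^{-m}\le2\cdot2^{-m}\). Whether \(u_l\) is computed does not depend on its own bits. So, with \(\cE\) now referring to the whole algorithm, in each block
\[
\cE(u_l)\le6\cdot2^{-l}\lambda_l,\qquad \cE(\psi)\le4m2^{-m}E\psi^2 .
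\]

\emph{The estimate.} We use three properties of \(\cE\). Its square root is a seminorm. Composition with a \(b\)-Lipschitz map multiplies it by at most \(b^2\). And for functions \(F_a\) of disjoint sets of bits,
\begin{equation}\label{e:product}
\cE\Bigl(\prod_aF_a\Bigr)=\sum_a\cE(F_a)\prod_{b\ne a}EF_b^2 .
\end{equation}
The same holds for \(\cE_l\), the part of \(\cE\) that comes from the bits of \(u_l\). Using \(\lambda_l\le1\),
\[
\cE_l(g)^{1/2}\le C\sum_{j=1}^lw_{l-j}^{-1}\bigl(2^{-l}\,2^{-(m-j)}\bigr)^{1/2}
\le C2^{-m/2}\sum_{t\ge0}w_t^{-1}2^{-t/2}.
\]
The series converges, so \(\cE(g)\le Cm2^{-m}\). Using \(\lambda_l\le Al^2/m\) instead,
\[
\cE(\tau)\le C2^{-m}\sum_{l=1}^mw_l^{-2}2^{-l}\lambda_l\le CA2^{-m}/m .
\]
Since \(\tilde g=g-m\tau\) and \(Eg^2\ge\frac13\), it follows that
\[
\cE(\psi g)\le Cm2^{-m}E(\psi g)^2,\qquad \cE(\psi\tilde g)\le CAm2^{-m}E(\psi g)^2 .
\]
Let \(M=(E(\psi g)^2)^N\). By \eqref{e:product},
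\[
\cE(f)\le CNm2^{-m}(1+A\theta^{N-1})M\le\frac{CB}m\bigl(1+Ae^{-B/24}\bigr)M .
\]
On the other hand \(\|f\|_2\ge(1-\theta^{N/2})\sqrt M\ge\sqrt M/2\). Since \(P(f\ne0)\le\frac12\), we have \(\Var f\ge\frac12Ef^2\ge M/8\). So for an absolute constant \(C_0\),
\[
\frac{\cE(f)}{\Var f}\le\frac{C_0B}r\bigl(1+Ae^{-B/24}\bigr).
\]
Choose \(B\) with \(C_0Be^{-B/24}\le\frac12\), and then \(A\ge2C_0B\). The right side is then at most \(A/r\), which is less than \(1\).
\end{proof}

\section*{Fair bits case}

A monomial \(X^S\) can correlate with the output of an algorithm only on runs that read all of \(S\). The first round reads at most \(\delta(S)\) elements of \(S\) on average. Hypercontractivity will show that having read \(h\) elements helps the algorithm by a factor of at most about \(e^{2h}\). So each round can exponentiate the number of elements found, but do no more.

\begin{lemma}\label{l:tower}
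For each \(0<\alpha\le\frac18\) there is \(t_\alpha>1\) with the following property. Let the real function \(f\) of fair bits be computed in \(r\ge2\) rounds, and let \(t\ge t_\alpha\). Let \(\cS\) be the family of nonempty sets \(S\) with
\[
\delta(S)\le(\tfrac12-2\alpha)t,\qquad \max_{i\in S}L_{r-1}(1/\delta_i)\ge t .
\]
Then \(\sum_{S\in\cS}\hat f(S)^2\le e^{-\alpha^2t/10}\Var f\).
\end{lemma}
\begin{proof}
We use the inequality of \citet{Bonami}: a polynomial \(Q\) of degree at most \(h\) in fair bits satisfies \(\|Q\|_q\le(q-1)^{h/2}\|Q\|_2\) for \(q\ge2\).

Assume \(Ef=0\) and \(Ef^2=1\), and let \(W=\sum_{S\in\cS}\hat f(S)^2\). Put
\[
t_1=t,\qquad t_{j+1}=e^{t_j},\qquad h_j=(\tfrac12-\alpha)t_j,\qquad R_j=t_{j+1}^{1-\alpha}.
\]
Then \(t_j\ge jt\) and \(t_1\cdots t_j\le t_j^2\). Every \(S\in\cS\) contains an \(i\) with \(\delta_i\le1/t_r\).

Let \(g_0\) be the sum of \(\hat f(S)X^S\) over those \(S\in\cS\) with \(|S\cap J_1|\le h_1\). By Markov's inequality, each \(S\in\cS\) is included with probability at least \(1-\delta(S)/h_1\ge2\alpha\). Since \(J_1\) is independent of \(X\),
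\begin{equation}\label{e:start}
E[fg_0]=Eg_0^2\ge2\alpha W .
\end{equation}

We will delete monomials after each round, to get random variables
\[
g_j=\sum_{T\cap K_j=\emptyset}a_j(T)X^T,\qquad 0\le j\le r-1,
\]
with \(\cF_j\)-measurable coefficients and \(Eg_j^2\le1\). For \(j<r-1\), call \(T\) \emph{exposed} at time \(j\) if \(|T\cap J_{j+1}|>h_{j+1}\). Call \(T\) exposed at time \(r-1\) if \(T\subset J_r\). We will ensure that \(a_j(T)=0\) when \(T\) is exposed at time \(j\), and that
\begin{equation}\label{e:dom}
a_j(T)^2\le R_1\cdots R_j\sum_{S\in\cS:\ S\setminus K_j=T}\hat f(S)^2 .
\end{equation}
All of this holds for \(j=0\).

Let \(1\le j\le r-1\). Substituting the bits read in round \(j\), we write
\[
g_{j-1}=\sum_{T\cap K_j=\emptyset}c(T)X^T,\qquad c(T)=\sum_{U\subset J_j}a_{j-1}(T\cup U)X^U .
\]
Let \(\sigma(T)^2=\sum_{U\subset J_j}a_{j-1}(T\cup U)^2\). Call \(T\) \emph{large} if \(c(T)^2>R_j\sigma(T)^2\). Set \(a_j(T)=0\) if \(T\) is large or exposed at time \(j\), and \(a_j(T)=c(T)\) otherwise. If \(T\) is not large, then by induction \(c(T)^2\) is at most the right side of \eqref{e:dom}. This proves \eqref{e:dom}. Given \(\cF_j\), the monomials in the unread bits are orthonormal. So \(Eg_j^2\le Eg_{j-1}^2\), and \(E(g_j-g_{j-1})^2\) is the expected sum of \(c(T)^2\) over the deleted sets \(T\).

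First consider the large sets. Given \(\cF_{j-1}\), the coefficient \(c(T)\) is a polynomial of degree at most \(h_j\) with second moment \(\sigma(T)^2\). Bonami's inequality with \(q=2+\alpha\) gives
\[
E[c(T)^2\mathbf 1_{T\text{ large}}\mid\cF_{j-1}]\le R_j^{-\alpha/2}(1+\alpha)^{h_j(1+\alpha/2)}\sigma(T)^2\le e^{-\alpha^2t_j/4}\sigma(T)^2 ,
\]
since \((\frac12-\alpha)(1+\frac\alpha2)-\frac12(1-\alpha)\le-\frac\alpha4\). As \(E\sum_T\sigma(T)^2=Eg_{j-1}^2\le1\), the large sets contribute at most \(e^{-\alpha^2t_j/4}\).

Next, for fixed \(S\in\cS\), the set \(S\setminus K_j\) is exposed at time \(j\) with probability at most \(t/t_{j+1}\). For \(j<r-1\) this is Markov's inequality. For \(j=r-1\) the probability is \(P(S\subset K_r)\le1/t_r\). So the exposed sets that are not large contribute at most
\[
R_1\cdots R_j\,\frac t{t_{j+1}}\le t_1\cdots t_j\,t_{j+1}^{-\alpha}\le t_j^2e^{-\alpha t_j}.
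\]
For large \(t_\alpha\), the two contributions give \(E(g_j-g_{j-1})^2\le2e^{-\alpha^2t_j/4}\).

Finally, every monomial of \(g_{r-1}\) contains a bit that is never read. So \(E[g_{r-1}\mid\cF_r]=0\) and \(E[fg_{r-1}]=0\). With \eqref{e:start} we get
\[
2\alpha W\le\|g_0-g_{r-1}\|_2\le\sqrt2\sum_{j\ge1}e^{-\alpha^2jt/8},
\]
which proves the claim if \(t_\alpha\) is large enough.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{t:main}]
Assume \(\Var f=1\). Let \(S\) be a random nonempty set chosen with probabilities \(\hat f(S)^2\), and let \(M=\max_{i\in S}L_{r-1}(1/\delta_i)\). Then
\[
\sum_i\frac{\delta_iI_i(f)}{L_{r-1}(1/\delta_i)}=E\sum_{i\in S}\frac{\delta_i}{L_{r-1}(1/\delta_i)}\ge E\,\frac{\delta(S)}M .
\]
Let \(s\ge t_\alpha\) be an integer. Applying Lemma~\ref{l:tower} to every integer \(t\ge s\) gives
\begin{equation}\label{e:union}
P\bigl(M\ge s,\ \delta(S)\le(\tfrac12-2\alpha)\lfloor M\rfloor\bigr)\le\sum_{t\ge s}e^{-\alpha^2t/10}.
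\end{equation}

Take \(\alpha=\frac18\), and let \(s\) be an absolute constant for which the right side is at most \(\frac14\). By \eqref{e:low}, we also have \(P(\delta(S)\le1/(8r))\le\frac14\). Outside these two events, \(\delta(S)/M\) is at least \(\frac18\) if \(M\ge s\), and at least \(1/(8rs)\) if \(M<s\). This proves \eqref{e:main} with \(C=16s\).

If all \(\delta_i\le\delta\), then \(M\ge L_{r-1}(1/\delta)\) always. Fix \(\alpha\) and take \(s=\lfloor L_{r-1}(1/\delta)\rfloor\) in \eqref{e:union}. As \(s\to\infty\), we get \(\delta(S)/M\ge\frac12-3\alpha\) with probability tending to \(1\). Since \(\alpha\) is arbitrary, this gives the constant \(2+o(1)\).
\end{proof}

The function \(x/L_{r-1}(1/x)\) is increasing. So the following example shows that the constant \(2\) is optimal, and completes the proof of Theorem~\ref{t:main}.

\begin{proposition}\label{p:two}
Fix \(r\ge2\). As \(\delta\to0\), there are nonconstant increasing functions \(f\) of fair bits, computed in \(r\) rounds with all \(\delta_i\le\delta\), such that
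\[
\sum_iI_i(f)\le\bigl(\tfrac12+o(1)\bigr)\frac{L_{r-1}(1/\delta)}\delta\Var f .
\]
\end{proposition}
\begin{proof}
Fix a small \(\alpha>0\). Let \(w=\lceil(1+\alpha)/\delta\rceil\) and \(\ell=L_{r-1}(w)\), so \(\ell=(1+o(1))L_{r-1}(1/\delta)\). Define \(t>0\) by \((1-\alpha)^2t^2/2=(1+\alpha)\ell\). On a block of \(M\ge t^4\) bits, put
\[
G=\frac1{\sqrt M}\sum_iX_i,\qquad s=\frac t{2\sqrt M},\qquad H=\prod_i(1+sX_i).
\]
Then \(H=be^{\beta G}\) with \(b>0\) and \(\beta=\sqrt M\operatorname{artanh}s\ge t/2\). Let \(\chi=(H-be^{\beta(1-\alpha)t})_+\). By Hoeffding's inequality,
\[
p:=P(\chi>0)=P(G>(1-\alpha)t)\le e^{-(1+\alpha)\ell}.
\]
Under the law with density \(H^2/EH^2\), the bits are independent with mean \(2s/(1+s^2)\). So \(G\) has mean at least \(t-1\) and variance at most \(1\), and the event \(G\ge(1-\alpha)t+1\) has probability \(1-o(1)\). On this event \(\chi\ge(1-e^{-t/2})H\). Hence \(E\chi^2=(1-o(1))EH^2\), and
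\[
\sum_iI_i(\chi)\le\sum_iI_i(H)=\frac{Ms^2}{1+s^2}EH^2\le(1+o(1))\frac{t^2}4E\chi^2 .
\]
Let \(f\) be the product of \(w\) independent copies of \(\chi\). Then \(\Var f\ge(1-p)Ef^2\), so
\[
\sum_iI_i(f)\le(1+o(1))\frac{wt^2}4\Var f=(1+o(1))\frac{(1+\alpha)^2}{(1-\alpha)^2}\,\frac{L_{r-1}(1/\delta)}{2\delta}\Var f .
\]

To compute \(f\), put the blocks in uniformly random order. Let \(n_1=1\) and \(n_j=\lceil L_{r-j}(w)\rceil\) for \(2\le j\le r\), so \(n_r=w\). In round \(j\), read the unread blocks among the first \(n_j\), unless a block with \(\chi=0\) has already been found. The expected number of blocks read is at most
\[
1+\sum_{j=2}^rp^{n_{j-1}}n_j .
\]
Here \(pn_2\le2pe^\ell\to0\), and for \(j\ge3\) the term is at most \(2(ep)^{n_{j-1}}\to0\). By symmetry, every bit is read with probability at most \((1+o(1))/w\le\delta\). Now let \(\alpha\to0\) slowly.
\end{proof}

\section*{Noise sensitivity}

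Let \(X^\epsilon\) be obtained from \(X\) by resampling each coordinate independently with probability \(\epsilon\). Noise sensitivity, introduced by \citet{BKS}, concerns the decay of
\[
\Gamma_f(\epsilon)=\Cov(f(X),f(X^\epsilon))=\sum_{S\ne\emptyset}(1-\epsilon)^{|S|}\|f_S\|_2^2 .
\]
For fair bits with all \(\delta_i\le\delta\), \citet{SS} proved \(\sum_{|S|=k}\hat f(S)^2\le\delta k\|f\|_2^2\) for \(k\ge1\). This gives \(\Gamma_f(\epsilon)\le(\delta/\epsilon^2)\Var f\). With \(r\) rounds, we can find the right scale of \(\epsilon\).

\begin{theorem}\label{t:noise}
Let the real function \(f\) be computed in \(r\ge2\) rounds with all \(\delta_i\le\delta\). Let \(L=L_{r-1}(1/\delta)\) and \(0<\epsilon\le1\).
\begin{enumerate}
\item[(a)] For independent variables with finite ranges, \(\Gamma_f(\epsilon)\le(r\delta/\epsilon)\Var f\).
\item[(b)] For fair bits, \(\Gamma_f(\epsilon)\le(e^{-\epsilon L/(4\delta)}+Ce^{-L/C})\Var f\), with an absolute constant \(C\).
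\end{enumerate}
Conversely, for each \(\eta\in(0,1)\) there is \(c>0\) such that the following holds for every \(r\ge2\) and all \(\delta\) small enough in terms of \(r\). There is an increasing \(\{-1,1\}\)-valued function \(F\) of i.i.d.\ bits equal to \(1\) with probability \(\delta/2\), computed in \(r\) rounds with all \(\delta_i\le\delta\), such that
\[
|EF|\le\eta,\qquad P(F(X)\ne F(X^\epsilon))\le\eta\quad\text{for }\epsilon\le cr\delta .
\]
The same holds for fair bits, with \(c\delta/L\) in place of \(cr\delta\).
\end{theorem}
\begin{proof}
For (a), apply Proposition~\ref{p:general} with \(g=\sum_{S\ne\emptyset}(1-\epsilon)^{|S|}f_S\). We have \(\Cov(f,g)=\Gamma_f(\epsilon)\). Since \(k(1-\epsilon)^k\le1/(2\epsilon)\), we also have \(\cE(g)\le\delta\,\Gamma_f(\epsilon)/(2\epsilon)\).

For (b), we may assume \(L\ge t_{1/8}\) by taking \(C\) large. Apply Lemma~\ref{l:tower} with \(\alpha=\frac18\) and \(t=L\). Every nonempty set outside \(\cS\) has more than \(L/(4\delta)\) elements, and (b) follows.

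For the converse, suppose that a nonconstant increasing real function \(f\) has \(\sum_iI_i(f)\le k\Var f\). Let \(G\) be the standardized sum of many independent copies of \(f\). Let \(F=1\) if \(G>0\), and \(F=-1\) otherwise. Running the copies in parallel computes \(F\) with the same number of rounds and the same reading probabilities. By the central limit theorem we may assume \(|EF|\le\eta\) and \(P(|G|\le\eta/4)\le\eta/2\). Since \(E(G(X)-G(X^\epsilon))^2\le2\epsilon k\),
\[
P(F(X)\ne F(X^\epsilon))\le\frac\eta2+\frac{32\epsilon k}{\eta^2}\le\eta\qquad\text{for }\epsilon\le\frac{\eta^3}{64k}.
\]
For fair bits, Proposition~\ref{p:two} gives \(k=L/\delta\). It remains to get \(k=C/(r\delta)\) for biased bits.

Take \(f\) from Proposition~\ref{p:r} with \(\lfloor r/2\rfloor\) rounds, and denote its reading probabilities by \(d_i>0\). Let \(\delta\le\min_id_i\), \(q=\delta/2\) and \(w_i=\lceil4d_i/\delta\rceil\le5d_i/\delta\). We replace input \(i\) by a tribes function of \citet{BL}. That is, take \(\lceil q^{-w_i}\log2\rceil\) disjoint groups of \(w_i\) new bits, each bit equal to \(1\) with probability \(q\). Let \(V_i\) be the indicator that some group consists only of ones, and use \(2V_i-1\) as input \(i\). Call the composed function \(f^*\).

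As \(\delta\to0\) we have \(P(V_i=1)\to\frac12\). Since \(f\) is fixed, for small \(\delta\) its variance, influences and reading probabilities under these inputs are within a factor \(2\) of their values for fair bits.

We compute \(V_i\) in two rounds. First read one uniformly chosen bit in each group, and then read every group in which that bit was \(1\). So \(f^*\) is computed in \(r\) rounds, and each bit is read with probability at most \(2d_i/w_i+q\le\delta\).

A bit \(b\) of \(V_i\) has \(I_b(V_i)\le q^{w_i}\), so \(\sum_bI_b(V_i)\le w_i\) for small \(\delta\). Moreover \(I_b(f^*)\) equals \(I_b(V_i)/\Var V_i\) times the influence of input \(i\) on \(f\). Therefore
\[
\sum_bI_b(f^*)\le C\sum_iw_iI_i(f)\le\frac{C'}\delta\sum_id_iI_i(f)\le\frac{C''}{r\delta}\Var f^* .\qedhere
\]
\end{proof}

\begin{remark}
\citet{SS} asked whether their bound can be improved to \(\sum_{1\le|S|\le k}\hat f(S)^2\le C\delta k\|f\|_2^2\). By \eqref{e:low}, this holds with \(C=2r\) for algorithms with \(r\) rounds. It fails for every absolute constant \(C\). Indeed, take \(q=\frac12\) in the last construction, and read each group one bit at a time in random order, until a bit different from \(1\) appears. This takes more rounds, but each bit is still read with probability at most \(2d_i\cdot2/w_i\le\delta\). The bound on the influences is unchanged. So half of the variance of \(f^*\) lies on levels at most \(2C''/(r\delta)\), where \(r\) is arbitrary.
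\end{remark}

\begin{remark}
The two sharpness statements in Theorem~\ref{t:main} use different examples, and we do not claim that \eqref{e:main} is optimal for every pair \((r,\delta)\). We also do not determine the best dependence on \(d\) in Theorem~\ref{t:osss}, or whether the scale \(\sqrt\delta\) of Schramm and Steif is optimal when the number of rounds is unlimited.
\end{remark}

\begin{thebibliography}{99}
\bibitem[Baslingker and Vir\'ag(2026)]{BV}
Baslingker, J. and Vir\'ag, B. (2026). The Efron-Stein inequality for identically distributed pairs. arXiv:2605.05388.

\bibitem[Ben-Or and Linial(1989)]{BL}
Ben-Or, M. and Linial, N. (1989). Collective coin flipping. In S. Micali (ed.), \emph{Randomness and Computation}, 91--115.

\bibitem[Benjamini, Kalai and Schramm(1999)]{BKS}
Benjamini, I., Kalai, G. and Schramm, O. (1999). Noise sensitivity of Boolean functions and applications to percolation. \emph{Publ. Math. IH\'ES} \textbf{90}, 5--43.

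\bibitem[Benjamini, Schramm and Wilson(2005)]{BSW}
Benjamini, I., Schramm, O. and Wilson, D. B. (2005). Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. \emph{Proc. 37th STOC}. arXiv:math/0410282.

\bibitem[Bonami(1970)]{Bonami}
Bonami, A. (1970). \'Etude des coefficients de Fourier des fonctions de \(L^p(G)\). \emph{Ann. Inst. Fourier} \textbf{20}, 335--402.

\bibitem[Efron and Stein(1981)]{ES}
Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} \textbf{9}, 586--596.

\bibitem[O'Donnell, Saks, Schramm and Servedio(2005)]{OSSS}
O'Donnell, R., Saks, M., Schramm, O. and Servedio, R. A. (2005). Every decision tree has an influential variable. \emph{Proc. 46th FOCS}. arXiv:cs/0508071.

\bibitem[Sa\u{g}lam and Tardos(2013)]{ST}
Sa\u{g}lam, M. and Tardos, G. (2013). On the communication complexity of sparse set disjointness and exists-equal problems. \emph{Proc. 54th FOCS}.

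\bibitem[Schramm and Steif(2010)]{SS}
Schramm, O. and Steif, J. E. (2010). Quantitative noise sensitivity and exceptional times for percolation. \emph{Ann. of Math.} \textbf{171}, 619--672.

\bibitem[Steele(1986)]{Steele}
Steele, J. M. (1986). An Efron--Stein inequality for nonsymmetric statistics. \emph{Ann. Statist.} \textbf{14}, 753--758.

\bibitem[Talagrand(1994)]{Talagrand}
Talagrand, M. (1994). On Russo's approximate zero-one law. \emph{Ann. Probab.} \textbf{22}, 1576--1587.
\end{thebibliography}
\end{document}
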